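\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\blacksquare$\end{trivlist}}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}

\def\R{\mathbb{R}}
\def\Rc{\mathcal{R}}
\def\Fc{\mathcal{F}}
\def\zero{\mathbf{0}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\gb{\mathbf{g}}
\def\pb{\mathbf{p}}
\def\ub{\mathbf{u}}
\def\vb{\mathbf{v}}
\def\sv{\mathbf{s}}
\def\lb{\boldsymbol{\lambda}}
\def\tb{\boldsymbol{\theta}}
\def\tlb{\tilde{\boldsymbol{\lambda}}}
\def\ttb{\tilde{\boldsymbol{\theta}}}
\def\tyb{\tilde{\mathbf{y}}}
\allowdisplaybreaks

\title{A Short Proof of Sublinear Regret for the Distributed Online Primal-Dual Algorithm}
\author{Claude}
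\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Lee and Zavlanos: their distributed primal-dual method for online optimization with a coupled constraint $\sum_i \gb_i(\xb_i)\preceq\zero$ has $O(\sqrt T)$ regret and constraint violation over jointly connected digraphs. We keep their algorithm, step sizes and assumptions. No convergence theorem for products of stochastic matrices is used. Instead, disagreement is bounded by telescoping the sum of the pairwise distances between the agents. The regret bound then follows from one iterate relation, and the violation bound from Jensen's inequality. The argument also removes a factor of $N$, the number of agents, from the network term of the regret, and removes the network term from the violation bound altogether.
\end{abstract}

\section{Introduction}
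\IEEEPARstart{A}{gents} in a network often share a limited resource, such as bandwidth or power, while facing costs that they cannot predict. Online convex optimization \cite{Zinkevich} measures the quality of their decisions by the \textit{regret}, the excess of their total cost over that of the best fixed decision. When the resource constraint couples all the agents and only neighbors can communicate, the accumulated violation of the constraint must be controlled as well.

Lee and Zavlanos \cite{LZ} proposed a consensus-based primal-dual method for this problem. Assuming bounded multipliers, they proved that both quantities are $O(\sqrt T)$ after $T$ rounds \cite[Propositions 1 and 2]{LZ}. Their proof compares each local variable with its network average. It quotes a geometric estimate for perturbed averaging, sums the resulting convolutions, and inserts them into primal and dual inequalities for a global Lagrangian. The rate in the quoted estimate goes back to Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT}, whose argument sorts the agents' values, records the first crossing of every cut, and bounds the resulting decrease in variance.

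Later work has modified the algorithm. Li, Yi and Xie \cite{LYX} allow unbalanced graphs and drop the boundedness assumption, at the cost of slower rates. Yi, Li, Xie and Johansson \cite{YLXJ} treat time-varying constraints with a regularized dual step, and obtain $O(\sqrt T)$ bounds under Slater's condition. Both analyses again quote a geometric mixing estimate. Pan et al.\ \cite{Pan} treat nonseparable problems using the spectral gap of a fixed undirected graph. The monograph \cite{YPS} gives a recent account of the field.

In this paper, we prove the theorem of \cite{LZ} from convexity and the triangle inequality. Three observations shorten the argument.
\textit{(A)} An averaging step lowers the sum of the pairwise distances in proportion to the total length of the links it uses. Over a connected time window, these lengths add up to at least the distance between any two agents. This replaces both the mixing theorem and the convolution sums.
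\textit{(B)} If the penalty is linearized at each agent's own estimate, the primal and dual terms cancel up to pairwise differences. The Lagrangian at the network average is then not needed.
\textit{(C)} By Jensen's inequality, disagreement can only increase the average penalty. The violation bound therefore needs no consensus estimate.

The closest precedent for \textit{(A)} is the load-balancing analysis of Dinitz, Fineman, Gilbert and Newport \cite{DFGN}; see also \cite[Lemmas 7 and 12]{GMPS}. They use the same potential, and the triangle inequality along a path, for scalar loads averaged over matchings in graphs that are connected in every round. We extend their idea to perturbed doubly stochastic averaging of vectors over jointly connected digraphs. Summing link lengths over time is also the idea behind Chazelle's total $s$-energy \cite{Chazelle}. The telescoping of squared distances is standard \cite{Zinkevich}. The conservation law \eqref{eqn:track} and the telescoping of the multipliers come from \cite{LZ}. Everything we use is proved below.

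Section \ref{sec:prelim} fixes notation, and Sections \ref{sec:prob} and \ref{sec:algo} recall the problem and the algorithm. Section \ref{sec:conv} contains the analysis, and Section \ref{sec:con} concludes. The Appendix compares our constants with those of \cite{LZ} and proves the two lemmas.

\section{Preliminaries\label{sec:prelim}}
A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\preceq$ is the component-wise order. We write $P_X$ for the projection onto a closed convex set $X$ and $[\cdot]_+$ for the projection onto $\R^m_+$. Both maps are nonexpansive. The indices $i,j,k,l$ range over $\{1,\dots,N\}$.

For a tuple $\tb=(\tb_1,\dots,\tb_N)$ of vectors, let
\[
\delta(\tb)=\max_{i,j}\|\tb_i-\tb_j\|
\]
be its diameter. If $W$ is doubly stochastic and $\ttb_i=\sum_j[W]_{ij}\tb_j$, then $\sum_i\ttb_i=\sum_i\tb_i$, and convexity gives
\begin{equation}\label{eqn:avg}
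\delta(\ttb)\le\delta(\tb),\qquad \sum_i\|\ttb_i\|^2\le\sum_i\|\tb_i\|^2 .
\end{equation}

\section{Problem Formulation\label{sec:prob}}
At time $t\ge1$, the $N$ agents communicate through a nonnegative matrix $W_t$. We call $(i,j)$ a \textit{link} at time $t$ if $[W_t]_{ij}>0$.

\begin{assumption}\label{as:net}
There are $\eta\in(0,1)$ and an integer $Q\ge1$ such that, for every $t$:
\begin{itemize}
\item[(a)] All diagonal entries and all positive entries of $W_t$ are at least $\eta$.
\item[(b)] $W_t$ is doubly stochastic.
\item[(c)] The links at times $t,\dots,t+Q-1$ together form a strongly connected digraph.
\end{itemize}
\end{assumption}

Agent $i$ chooses $\xb_{i,t}\in X_i\subset\R^{n_i}$ and then learns its cost function $f_{i,t}$. It also holds a private constraint function $\gb_i:\R^{n_i}\to\R^m$. For $\xb=(\xb_1,\dots,\xb_N)$, put
\[
f_t(\xb)=\sum_i f_{i,t}(\xb_i),\qquad \gb(\xb)=\sum_i\gb_i(\xb_i).
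\]
Let $\xb^*$ minimize $\sum_{t\le T}f_t$ over the feasible set $\{\xb\in\prod_iX_i:\gb(\xb)\preceq\zero\}$, which is assumed nonempty. Given a map $\Fc:\R^m\to\R^m$, the regret and the constraint violation are
\begin{align*}
\Rc(T)&=\sum_{t=1}^T\big[f_t(\xb_t)-f_t(\xb^*)\big],\\
\Rc^c(T)&=\Big\|\sum_{t=1}^T\Fc(\gb(\xb_t))\Big\| .
\end{align*}

\section{The Distributed Online Primal-Dual Algorithm\label{sec:algo}}
In the method of \cite{LZ}, agent $i$ starts from $\xb_{i,1}\in X_i$, $\lb_{i,1}\in\R^m_+$ and $\yb_{i,1}=\gb_i(\xb_{i,1})$. With the step size $\alpha_t=1/\sqrt t$, it computes
\begin{subequations}\label{eqn:algo}
\begin{align}
\tlb_{i,t}&=\sum_j[W_t]_{ij}\lb_{j,t},\quad \tyb_{i,t}=\sum_j[W_t]_{ij}\yb_{j,t},\\
\xb_{i,t+1}&=P_{X_i}[\xb_{i,t}-\alpha_t\sv_{i,t}],\label{eqn:x}\\
\lb_{i,t+1}&=\Big[\tlb_{i,t}+\frac{\alpha_t}{N}\Fc(N\tyb_{i,t})\Big]_+,\label{eqn:l}\\
\yb_{i,t+1}&=\tyb_{i,t}+\gb_i(\xb_{i,t+1})-\gb_i(\xb_{i,t}),\label{eqn:y}
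\end{align}
\end{subequations}
where
\begin{align*}
\sv_{i,t}&=\nabla f_{i,t}(\xb_{i,t})+\nabla\gb_i(\xb_{i,t})'\pb_{i,t},\\
\pb_{i,t}&=\tfrac1N\nabla\Fc(N\tyb_{i,t})\tlb_{i,t}.
\end{align*}
Here $\nabla\gb_i$ is the $m\times n_i$ Jacobian, and the columns of $\nabla\Fc$ are the gradients of the components of $\Fc$. Thus $\pb_{i,t}$ is the gradient of $\zb\mapsto\frac1N\tlb_{i,t}'\Fc(\zb)$ at $N\tyb_{i,t}$.

Summing \eqref{eqn:y} over $i$ shows that $\sum_i\yb_{i,t}-\gb(\xb_t)$ does not depend on $t$. It vanishes initially, so
\begin{equation}\label{eqn:track}
\sum_i\tyb_{i,t}=\sum_i\yb_{i,t}=\gb(\xb_t)\quad\text{for all }t .
\end{equation}

\section{Regret Analysis\label{sec:conv}}
We list the remaining hypotheses, state one lemma about the network and one about the iterates, and then deduce the main results.

\subsection{Assumptions}
The following are the hypotheses and standing bounds of \cite{LZ}.

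\begin{assumption}\label{as:L}
For all $i$ and $t$:
\begin{itemize}
\item[(a)] $f_{i,t}$ and the components of $\gb_i$ are convex and differentiable, with $\|\nabla f_{i,t}\|\le L_f$ and $\|\nabla\gb_i\|\le L_\gb$ on $X_i$. In particular, $\gb_i$ is $L_\gb$-Lipschitz on $X_i$.\footnote{For nondifferentiable $f_{i,t}$ and $\gb_i$, the proofs apply unchanged with subgradients that obey the same bounds.}
\item[(b)] $X_i$ is convex and compact, with $\|\xb\|\le C_\xb$ on $X_i$.
\item[(c)] $\|\lb_{i,t}\|\le C_{\lb}$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:F}
The components of $\Fc$ are convex and differentiable, and $\Fc(\zb)\preceq\zero$ whenever $\zb\preceq\zero$. Moreover, $\|\nabla\Fc\|\le L_\Fc$, and $\nabla\Fc$ is $G_\Fc$-Lipschitz.
\end{assumption}

Since $\tlb_{i,t}$ is an average of multipliers, it is nonnegative and has norm at most $C_{\lb}$. Hence
\begin{equation}\label{eqn:S}
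\|\pb_{i,t}\|\le\frac{L_\Fc C_{\lb}}N,\qquad
\|\sv_{i,t}\|\le S:=L_f+\frac{L_\gb L_\Fc C_{\lb}}N .
\end{equation}

\subsection{Sublinear Network Disagreement}
Connectivity enters only through the next lemma (see Appendix \ref{app:net} for the proof).

\begin{lemma}\label{lem:net}
Let Assumption \ref{as:net} hold, and let the vectors $\tb_{i,t}$ satisfy
\[
\Big\|\tb_{i,t+1}-\sum_j[W_t]_{ij}\tb_{j,t}\Big\|\le\epsilon_t\quad\text{for all }i,t .
\]
Then, for every $T\ge1$,
\[
\sum_{t=1}^T\delta(\tb_t)\le\frac{2QN^2}{\eta}\Big(\max_i\|\tb_{i,1}\|+\sum_{t=1}^T\epsilon_t\Big).
\]
If $\{\epsilon_t\}$ is bounded, then so is $\{\delta(\tb_t)\}$.
\end{lemma}

By \eqref{eqn:x}, \eqref{eqn:y} and \eqref{eqn:S}, the lemma applies to $\yb_t$ with $\epsilon_t=L_\gb S\alpha_t$. In particular, $\delta(\yb_t)$ is bounded. By \eqref{eqn:avg} and \eqref{eqn:track}, $N\tyb_{i,t}$ lies within $N\delta(\yb_t)$ of the bounded vector $\gb(\xb_t)$. So there is a constant $C_\Fc$ with
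\begin{equation}\label{eqn:CF}
\|\Fc(N\tyb_{i,t})\|\le C_\Fc\quad\text{for all }i,t .
\end{equation}
By \eqref{eqn:l}, the lemma then applies to $\lb_t$ with $\epsilon_t=C_\Fc\alpha_t/N$. Put $C_0=\max_i\|\yb_{i,1}\|$. Since $\sum_{t\le T}\alpha_t\le2\sqrt T$, we obtain
\begin{subequations}\label{eqn:dis}
\begin{align}
\sum_{t=1}^T\delta(\lb_t)&\le\frac{2QN^2}\eta\Big(C_{\lb}+\frac{2C_\Fc}N\sqrt T\Big),\\
\sum_{t=1}^T\delta(\yb_t)&\le\frac{2QN^2}\eta\Big(C_0+2L_\gb S\sqrt T\Big).
\end{align}
\end{subequations}

\subsection{Basic Iterate Relation}
We follow the primal and dual iterates together through
\[
V_t=\sum_i\Big(\|\xb_{i,t}-\xb_i^*\|^2+\frac1N\|\lb_{i,t}\|^2\Big).
\]
The regret of one round is paid for by the decrease of $V_t$, up to a step-size term and two diameters (see Appendix \ref{app:iter} for the proof).

\begin{lemma}\label{lem:iter}
Let Assumptions \ref{as:net}--\ref{as:F} hold. Then, for every $t$,
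\begin{align*}
f_t(\xb_t)-f_t(\xb^*)\le{}&\frac{V_t-V_{t+1}}{2\alpha_t}+\frac{c\,\alpha_t}2\\
&+(N-1)\big[a\,\delta(\lb_t)+b\,\delta(\yb_t)\big],
\end{align*}
where $c=NS^2+C_\Fc^2/N^2$ and
\[
a=\frac{2C_\xb L_\gb L_\Fc}N,\qquad b=C_{\lb}\Big(\frac{L_\Fc}N+2C_\xb L_\gb G_\Fc\Big).
\]
\end{lemma}

\subsection{Main Results}
We first bound the regret.

\begin{proposition}\label{prop:reg}
Let Assumptions \ref{as:net}--\ref{as:F} hold, and put $M=2QN^2(N-1)/\eta$. For every $T\ge1$, algorithm \eqref{eqn:algo} satisfies
\[
\Rc(T)\le E_1+E_2\sqrt T,
\]
where
\begin{align*}
E_1&=M(aC_{\lb}+bC_0),\\
E_2&=2NC_\xb^2+\tfrac12C_{\lb}^2+c+2M\big(aC_\Fc/N+bL_\gb S\big).
\end{align*}
\end{proposition}
\begin{pf}
Since $0\le V_t\le4NC_\xb^2+C_{\lb}^2$, summation by parts gives
\begin{align*}
\sum_{t=1}^T\frac{V_t-V_{t+1}}{2\alpha_t}
&\le\frac12\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)V_t\\
&\le\big(2NC_\xb^2+\tfrac12C_{\lb}^2\big)\sqrt T .
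\end{align*}
Now sum Lemma \ref{lem:iter} over $t\le T$, and use $\sum_{t\le T}\alpha_t\le2\sqrt T$ and \eqref{eqn:dis}.
\end{pf}

For the constraint violation, \cite{LZ} takes $\Fc$ to be a penalty function: each component of $\Fc(\zb)$ is positive when the corresponding component of $\zb$ is positive, and zero otherwise. Of this extra condition we need only nonnegativity. Neither lemma is used.

\begin{proposition}\label{prop:con}
Let Assumptions \ref{as:net}--\ref{as:F} hold, and suppose that $\Fc\succeq\zero$. For every $T\ge1$, algorithm \eqref{eqn:algo} satisfies
\[
\Rc^c(T)\le NC_{\lb}\sqrt T .
\]
\end{proposition}
\begin{pf}
Since $\Fc\succeq\zero$, the projection in \eqref{eqn:l} is inactive. Jensen's inequality and \eqref{eqn:track} give
\[
\sum_i(\lb_{i,t+1}-\lb_{i,t})=\frac{\alpha_t}N\sum_i\Fc(N\tyb_{i,t})\succeq\alpha_t\Fc(\gb(\xb_t)).
\]
Sum over $t\le T$, using $\alpha_t\ge\alpha_T$ and $\lb_{i,1}\succeq\zero$:
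\[
\zero\preceq\alpha_T\sum_{t=1}^T\Fc(\gb(\xb_t))\preceq\sum_i\lb_{i,T+1}.
\]
The norm is monotone on $\R^m_+$, so $\alpha_T\Rc^c(T)\le NC_{\lb}$.
\end{pf}

\begin{remark}
The constants above are no larger than those that the proofs in \cite{LZ} yield. In the regret, the network factor $M$ is of order $QN^3/\eta$, whereas its counterpart in \cite{LZ} is at least $2QN^4/\eta$. The violation bound involves neither $Q$ nor $\eta$, except possibly through $C_{\lb}$. Appendix \ref{app:nomen} gives the details.
\end{remark}

\section{Conclusions\label{sec:con}}
We proved the $O(\sqrt T)$ regret and violation bounds of Lee and Zavlanos by telescoping three quantities: the sum of the pairwise distances, the function $V_t$, and the sum of the multipliers. As in the original theorem, boundedness of the multipliers is a hypothesis. Lemma \ref{lem:net} does not refer to the optimization problem and holds in any norm, so it can also be applied to other methods built on doubly stochastic averaging.

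\appendix
\subsection{Nomenclature and Comparison of Constants\label{app:nomen}}
This subsection is not used in any proof. The bounds of \cite{LZ} are $\Rc(T)\le D_1+D_2\sqrt T$ and $\Rc^c(T)\le D_3+D_4\sqrt T$. There $D_3\ge0$ and $D_4\ge NC_{\lb}$, so Proposition \ref{prop:con} implies the second bound.

For the first, put $\rho=1-\eta/(2N^2)$. The network constant of \cite{LZ} is
\[
A_N=\frac{\rho^{-2}}{\rho^{-1/Q}-1}\ge\frac{Q\rho^{-2}}{\rho^{-1}-1}\ge\frac{2QN^2}\eta,
\]
by Bernoulli's inequality. Hence $M\le(N-1)A_N\le M_0/N$, where $M_0=2N+A_NN^2$. Lemmas 4 and 5 of \cite{LZ}, combined as in the proof given there, yield
\begin{align*}
D_1={}&M_0(a_2C_{\lb}+a_3C_\yb),\\
D_2={}&2N(C_\xb^2+C_{\lb}^2)+NS^2+C_\Fc^2/N\\
&+2M_0(a_2C_\Fc/N+a_3L_\gb S).
\end{align*}
Here $a_2=a+C_\Fc/N$ and $a_3=2C_{\lb}(L_\Fc+C_\xb L_\gb G_\Fc)\ge b+C_{\lb}L_\Fc$. The constant $C_\yb$ of \cite[Lemma 3]{LZ} is at least $C_0$ and at least $(2A_N+4)L_\gb C_\xb$. Thus $E_1\le D_1$ and $E_2\le D_2$ term by term, for every $C_\Fc$ satisfying \eqref{eqn:CF}.

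The table in \cite[Appendix A]{LZ} does not expand these expressions exactly; in particular, it omits one term arising from $a_2$. Its entries are, however, at least the expressions above with $a_2$ replaced by $0$. Even those dominate $E_1$ and $E_2$ when $C_\Fc\ge NL_\Fc C_\yb$. This holds for the value $C_\Fc=\|\Fc(\zero)\|+NL_\Fc C_\yb$ obtained from $C_\yb$, and can always be arranged, since \cite{LZ} only requires \eqref{eqn:CF}. Indeed, our two terms containing $a$ are then absorbed:
\[
aC_{\lb}\le(a_3-b)C_\yb,\qquad
\frac{2MaC_\Fc}N\le\frac{C_\Fc^2}N-\frac{C_\Fc^2}{N^2}.
\]
The second inequality is trivial for $N=1$. For $N\ge2$ it follows from $M\le(N-1)A_N$ and $C_\Fc\ge4A_NC_\xb L_\gb L_\Fc$.

\subsection{Proof of Lemma \ref{lem:net}\label{app:net}}
Define the sum of the pairwise distances and the total length of the links at time $t$ by
\[
\Phi_t=\sum_{i,j}\|\tb_{i,t}-\tb_{j,t}\|,\quad
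\ell_t=\!\!\sum_{i,k:\,[W_t]_{ik}>0}\!\!\|\tb_{i,t+1}-\tb_{k,t}\| .
\]
For every $j$ and every vector $\vb$, the triangle inequality gives
\begin{equation}\label{eqn:tri}
\|\tb_{j,t+1}-\vb\|\le\sum_k[W_t]_{jk}\|\tb_{k,t}-\vb\|+\epsilon_t .
\end{equation}
Take $\vb=\tb_{i,t+1}$ and sum over the pairs $(i,j)$ with $j\ne i$. Since $\sum_{j\ne i}[W_t]_{jk}=1-[W_t]_{ik}$, and positive weights are at least $\eta$,
\[
\Phi_{t+1}\le\sum_{i,k}\|\tb_{i,t+1}-\tb_{k,t}\|-\eta\ell_t+N^2\epsilon_t .
\]
Taking $\vb=\tb_{l,t}$ in \eqref{eqn:tri} and summing over all $(j,l)$ bounds the last double sum by $\Phi_t+N^2\epsilon_t$. Therefore
\begin{equation}\label{eqn:drop}
\Phi_{t+1}\le\Phi_t-\eta\ell_t+2N^2\epsilon_t .
\end{equation}

Next, form an undirected graph on the pairs $(i,s)$ with $t\le s\le t+Q$. For each link $(i,k)$ at a time $s<t+Q$, join $(k,s)$ to $(i,s+1)$ by an edge of length $\|\tb_{i,s+1}-\tb_{k,s}\|$. The positive diagonals connect all copies of the same agent, so this graph is connected by Assumption \ref{as:net}(c). A simple path from $(i,t)$ to $(j,t)$ uses each edge at most once, and hence
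\begin{equation}\label{eqn:path}
\delta(\tb_t)\le\ell_t+\dots+\ell_{t+Q-1}.
\end{equation}

The first claim concerns only $\tb_1,\dots,\tb_T$. To prove it, we may continue the sequence by exact averaging and take $\epsilon_t=0$ for $t>T$. Summing \eqref{eqn:path} and telescoping \eqref{eqn:drop} gives
\[
\sum_{t=1}^T\delta(\tb_t)\le Q\sum_{t\ge1}\ell_t\le\frac Q\eta\Big(\Phi_1+2N^2\sum_{t=1}^T\epsilon_t\Big),
\]
and $\Phi_1\le2N^2\max_i\|\tb_{i,1}\|$.

For the second claim, \eqref{eqn:drop}, \eqref{eqn:path} and $\delta(\tb_t)\ge\Phi_t/N^2$ give
\[
\Phi_{t+Q}\le(1-\eta/N^2)\Phi_t+2QN^2\sup_s\epsilon_s .
\]
So $\Phi_t$ is bounded, and $\delta(\tb_t)\le\Phi_t$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:iter}\label{app:iter}}
Fix $t$ and omit it from $\pb_{i,t}$, $\tlb_{i,t}$ and $\tyb_{i,t}$. Put
\[
h_i=\tfrac1N\tlb_i'\Fc(N\tyb_i),\qquad \ub_i=\gb_i(\xb_{i,t})-\gb_i(\xb_i^*).
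\]
For every $\zb\preceq\zero$, Assumption \ref{as:F} and the gradient inequality give
\[
0\ge\tfrac1N\tlb_i'\Fc(\zb)\ge h_i+\pb_i'(\zb-N\tyb_i).
\]
Letting any one coordinate of $\zb$ tend to $-\infty$ shows that $\pb_i\succeq\zero$. Taking $\zb=\gb(\xb^*)$, which equals $\sum_j(\tyb_j-\ub_j)$ by \eqref{eqn:track}, shows that
\begin{equation}\label{eqn:h}
h_i\le\sum_j\pb_i'(\tyb_i-\tyb_j+\ub_j).
\end{equation}

Since $\pb_i\succeq\zero$, the function $f_{i,t}+\pb_i'\gb_i$ is convex, and $\sv_{i,t}$ is its gradient at $\xb_{i,t}$. Using nonexpansiveness in \eqref{eqn:x} and \eqref{eqn:l} and expanding the squares, we get
\begin{align*}
\|\xb_{i,t+1}-\xb_i^*\|^2\le{}&\|\xb_{i,t}-\xb_i^*\|^2+\alpha_t^2S^2\\
&-2\alpha_t\big[f_{i,t}(\xb_{i,t})-f_{i,t}(\xb_i^*)+\pb_i'\ub_i\big],\\
\|\lb_{i,t+1}\|^2\le{}&\|\tlb_i\|^2+2\alpha_th_i+\alpha_t^2C_\Fc^2/N^2 .
\end{align*}
Add $1/N$ times the second inequality to the first and sum over $i$. By \eqref{eqn:avg} and then \eqref{eqn:h},
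\begin{align*}
&f_t(\xb_t)-f_t(\xb^*)-\frac{V_t-V_{t+1}}{2\alpha_t}-\frac{c\,\alpha_t}2\\
&\qquad\le\frac1N\sum_ih_i-\sum_j\pb_j'\ub_j\\
&\qquad\le\frac1N\sum_{i\ne j}\big[\pb_i'(\tyb_i-\tyb_j)+(\pb_i-\pb_j)'\ub_j\big].
\end{align*}
Here $\|\pb_i\|\le L_\Fc C_{\lb}/N$ and $\|\ub_j\|\le2C_\xb L_\gb$. By \eqref{eqn:avg} and Assumption \ref{as:F}, we also have $\|\tyb_i-\tyb_j\|\le\delta(\yb_t)$ and
\[
\|\pb_i-\pb_j\|\le\frac{L_\Fc}N\delta(\lb_t)+G_\Fc C_{\lb}\,\delta(\yb_t).
\]
So each of the $N(N-1)$ brackets is at most $a\,\delta(\lb_t)+b\,\delta(\yb_t)$, which proves the lemma. \hfill$\blacksquare$

\end{document}
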